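# HOW SMALL CAN THE BAHADUR REMAINDER OF A CONDITIONAL QUANTILE ESTIMATOR BE FOR α-MIXING PROCESSES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honda (2000) gave almost sure upper bounds for the Bahadur remainder of the local polynomial conditional quantile estimator. We ask how small this remainder vector can be for an individual stationary process. Let the covariate have dimension $d$, the polynomial have degree $p-1$, and the bandwidth be $h\asymp n^{-1/(2p+d)}$. Let the mixing coefficients be $O(k^{-r})$ with $r>\max(d+1,3+2d/p)$. Under regularity conditions of Honda's type, the remainder at a point is never of smaller almost sure order than $h^{3p/2}(\log\log n)^{3/4}$. For its supremum over a compact set with interior points, and a kernel that is Lipschitz on the unit ball, we find the smallest possible order. It is the i.i.d. order $h^{3p/2}(\log n)^{3/4}$ if $r>p/d$, and it drops to $h^{3p/2}(\log n)^{1/4}(\log\log n)^{1/2}$ if $r\le p/d$.

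*Key words and phrases:* Conditional quantile, local polynomial fitting, α-mixing process, Bahadur representation, lower bound, Gaussian approximation.

## 1. Introduction

Suppose that a response $Y_i\in R$ and a covariate $X_i\in R^d$ are observed at times $1,\dots,n$, and that the pairs form a stationary process with strong mixing coefficients $\alpha_k$. The conditional α-th quantile $\theta(x)$ is estimated by fitting a polynomial of degree $p-1$ with bandwidth $h\asymp n^{-1/(2p+d)}$. We study the remainder $R_n(x)$ in the Bahadur representation of the fitted coefficients.

Upper bounds for $R_n(x)$ are well developed. For independent data, see Chaudhuri (1991) and Guerre and Sabbah (2012). For α-mixing data, Honda (2000) obtained the i.i.d. order $h^{3p/2}(\log n)^{3/4}$, uniformly in $x$, when $Y_i$ is conditionally independent of the past given $X_i$. Without that condition his bound is larger by a power of $n$. Kong *et al.* (2010) obtained the i.i.d. order under bounds on conditional densities of pairs. They argued that it is nearly optimal by comparison with the law of Kiefer (1967) for i.i.d. sample quantiles. For sample quantiles of mixing data, see Wendler (2011).

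Kiefer's law says nothing about a given dependent process, and dependence can reduce fluctuations as well as increase them. We know of no earlier lower bound for $R_n(x)$ that holds for each process in a mixing class. Assume the regularity conditions of Section 2, which include $\alpha_k=O(k^{-r})$ with $r>(d+1)\vee(3+2d/p)$. We prove the following.

- At a fixed point, Kiefer's order $h^{3p/2}(\log\log n)^{3/4}$ is an almost sure lower bound for every process.
- If $r>p/d$, or if Honda's conditional independence holds, the uniform order $h^{3p/2}(\log n)^{3/4}$ cannot be improved for any process.
- If $r\le p/d$ and the kernel is Lipschitz on the unit ball, some process has uniform remainder $O(h^{3p/2}(\log n)^{1/4}(\log\log n)^{1/2})$ almost surely. No process does better.

The last case occurs, for example, when $d=1$ and $p\ge4$. Dependence can then make the representation more accurate than independence does. We also describe the transition at $r=p/d$, in which every power of $\log n$ between $1/4$ and $3/4$ appears.

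The threshold has a simple explanation. The remainder is the fluctuation in the number of observations near $x$ whose errors are of size about $h^p$. A factor $(\log n)^{1/2}$ comes from maximizing this fluctuation over $h^{-d}$ windows. To remove the factor, the small errors must arrive in runs that visit all the windows. Such runs have length $h^{-d}$ and occupy a fraction $h^p$ of the time, which corresponds to $\alpha_k\approx k^{-p/d}$.

For the lower bounds we first find places where the linear term is large, and then find a large increment among them. This plan is familiar for i.i.d. data; see Deheuvels and Mason (1990) and Ahidar-Coutrix (2026). Here it needs a maximal inequality whose mixing condition does not grow with the number of fitted coefficients, since such a condition would hide the threshold. The inequalities of Andrews and Pollard (1994) tie the mixing rate to the size of the class, and those of Dedecker *et al.* (2026) need geometric mixing. We therefore prove a suitable one. Our example combines randomly shifted lattices (Cranley and Patterson (1976)) with a thinning in the manner of Matérn (1986).

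Section 2 contains the assumptions and the local lower bound, and Section 3 contains its proof. The uniform results are stated and proved in Section 4.

## 2. Bahadur remainder and local lower bound

We index the process by all integers. $C$ and $c$ are generic positive constants, and $n$ is taken large. Put $\epsilon_i=Y_i-\theta(X_i)$, $Z_i=(X_i,\epsilon_i)$ and $G(v,t)=P(\epsilon_i\le t\mid X_i=v)$. The bandwidth is $h=h_n=c_0n^{-1/(2p+d)}$.

Let $\Lambda$ be the set of multi-indices $\lambda$ with $|\lambda|<p$, and write
$$K_x(v)=K((v-x)/h),\qquad z_x(v)=\big(h^{-|\lambda|}(v-x)^\lambda\big)_{\lambda\in\Lambda}.$$
The first element of $z_x$ is 1. The assumptions refer to a compact set $S\subset R^d$ and hold uniformly in $x\in S$.

ASSUMPTION 1. $\theta$ has continuous derivatives up to order $p$ near $S$.

We write its Taylor expansion as $\theta(v)=z_x(v)'\beta^x-r_x(v)$, so that $|r_x(v)|\le Ch^p$ for $|v-x|\le h$.

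ASSUMPTION 2. With probability 1, no polynomial of degree less than $p$ passes through more than $|\Lambda|$ of the points $(X_i,Y_i)$.

ASSUMPTION 3. Near $S\times\{0\}$, $G(v,\cdot)$ has a density $g(v,\cdot)$ with $c\le g(v,0)\le C$ and $|g(v,t)-g(v,0)|\le C|t|^{1/2}$.

ASSUMPTION 4. $K$ is bounded and nonnegative, and vanishes outside the unit ball.

ASSUMPTION 5. The matrix $M=nE\{K_x(X_1)z_x(X_1)z_x(X_1)'g(X_1,0)\}$ has its eigenvalues between $cnh^d$ and $Cnh^d$. Moreover,
$$P(|X_1-x|\le h)\le Ch^d,\qquad E\{K_x(X_i)K_x(X_j)\}\le Ch^{d+1}\quad(i\ne j).$$

ASSUMPTION 6. $\alpha_k\le Ck^{-r}$ with $r>(d+1)\vee(3+2d/p)$.

ASSUMPTION 7. Given $X_i$, the response $Y_i$ is independent of $\{(X_j,Y_j):j<i\}$.

*Remark* 2.1. Honda (2000) derives Assumption 2 from his Assumptions 2 and 6. The bound on $P(|X_1-x|\le h)$ follows from the bounded density assumed in his uniform results. The mixing condition of each of his theorems implies Assumption 6. Assumption 7 is his Assumption 8, and we use it only in Theorem 4.1(iii).

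Put $H_\alpha(t)=|t|+(2\alpha-1)t$, and let $\hat\beta^x$ be any minimizer of $\sum_{i\le n}K_x(X_i)H_\alpha(Y_i-z_x(X_i)'\beta)$. The linear term and the remainder in Honda's representation (2.3) are
$$T_n(x)=M^{-1}\sum_{i=1}^nK_x(X_i)z_x(X_i)\big[\alpha-I\{\epsilon_i\le0\}+\alpha-G(X_i,r_x(X_i))\big],$$
$$R_n(x)=\hat\beta^x-\beta^x-T_n(x).$$
All our results concern the norm of the whole vector $R_n(x)$.

THEOREM 2.1. *Suppose that Assumptions* 1–6 *hold with* $S=\{x\}$. *Then for some* $c>0$,
$$\limsup_{n\to\infty}\frac{|R_n(x)|}{h^{3p/2}(\log\log n)^{3/4}}\ge c\quad a.s.$$

## 3. Proofs

The lemmas are stated in the generality needed for Section 4. For bounded functions $f$ and $\phi$, write $Ef=Ef(Z_1)$ and
$$U_k(f)=\sum_{i=1}^k\{f(Z_i)-Ef\},\qquad\Gamma(f,\phi)=\sum_{j=-\infty}^\infty\mathrm{Cov}(f(Z_0),\phi(Z_j)).$$
The form $\Gamma$ is nonnegative definite. Two variables that are bounded by 1 and separated by $k$ time units have covariance at most $4\alpha_k$ in absolute value. For $r>3$ we therefore have
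$$|\mathrm{Cov}(U_k(f),U_k(\phi))-k\Gamma(f,\phi)|\le\sum_j|j|\,|\mathrm{Cov}(f(Z_0),\phi(Z_j))|\le C\|f\|_\infty\|\phi\|_\infty.\tag{3.1}$$
We also use, for $0<t\le1$,
$$\sum_{k\ge1}(t\wedge k^{-r})\le Ct^{1-1/r},\qquad\sum_{k\ge1}k(t\wedge k^{-r})\le Ct^{1-2/r}.\tag{3.2}$$

The first lemma is the maximal inequality. Its proof borrows the random ordering identity of Broder (1997), and the use of random signs in covariance bounds found in Rio (2017).

LEMMA 3.1. *Let* $\alpha_k\le Ck^{-r}$ *with* $r>3$, *and fix* $A,\kappa>0$. *If* $\mathcal F$ *consists of at most* $n^A$ *functions bounded by* 1, *then for all* $y\ge1$,
$$P\big(|U_n(f)|>Cn^{2\kappa}\{\sqrt{n\Gamma(f,f)}+y\}\text{ for some }f\in\mathcal F\big)\le Cn^{1+2\kappa}y^{-r-1}.$$

PROOF. Put $t_f=n^\kappa\{\sqrt{n\Gamma(f,f)}+y\}$. For a time interval $I$ of length $k\le2n$, let $B_I$ be the random set of those $f$ whose centered sum over $I$ exceeds $2t_f$ in absolute value. This set is empty if $k\le y$. By (3.1) and Chebyshev's inequality, $P(f\in B_I)\le Cn^{-2\kappa}$.

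Fix integers $m_0\ge r/\kappa$ and $l\ge A/\kappa$, and put $m=2^lm_0$. Let $I_1<\dots<I_m$ be intervals of length $k$ with gaps of at least $k$. We first show that
$$P(B_{I_1}\cap\dots\cap B_{I_m}\ne\emptyset)\le Cn^\kappa k^{-r}.\tag{3.3}$$

Form a binary tree of depth $l$. Its leaves carry, in time order, the intersections of $m_0$ consecutive sets $B_{I_j}$. Each other node carries the intersection of the sets at its two children. A given $f$ belongs to the set at a given node with probability at most
$$(Cn^{-2\kappa})^{m_0}+m_0\alpha_k\le Ck^{-r}.$$

Let $B$ and $\tilde B$ be the sets at two siblings, and put $\mathcal J(B,\tilde B)=|B\cap\tilde B|/|B\cup\tilde B|$, with $0/0=0$. Order $\mathcal F$ at random and give its elements independent random signs. Let $\chi(B)$ be the sign of the first element of $B$, with $\chi(\emptyset)=0$. The average of $\chi(B)\chi(\tilde B)$ over orders and signs equals $\mathcal J(B,\tilde B)$. Apply the covariance inequality for a fixed order and fixed signs, and then average. With $B^*$ a copy of $\tilde B$ independent of $B$, this gives
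$$E\mathcal J(B,\tilde B)\le4\alpha_k+E\mathcal J(B,B^*)\le4\alpha_k+\max_fP(f\in\tilde B)\le Ck^{-r}.$$

Suppose the set at the root is nonempty, and descend from it by always choosing the larger child. In $l$ steps the size grows by a factor of at most $n^A$, so in some step it grows by a factor of at most $n^\kappa$. The siblings at that step have $\mathcal J\ge n^{-\kappa}/2$. Markov's inequality now gives (3.3).

Next fix an integer $J\ge m/\kappa$ and put $b=\lceil n^{1/J}\rceil$. Then $n\le b^J\le2n$ and $b^m\le2n^\kappa$. Divide $\{1,\dots,b^J\}$ into $b$ equal intervals, divide each of these in the same way, and so on.

Suppose some $f$ belongs to $B_I$ for $2m$ of the $b$ parts $I$ of some interval. Then it does so for $m$ nonadjacent parts. By (3.3), this has probability at most
$$\sum_{k=b^j>y}(2n/k)\,b^m\,Cn^\kappa k^{-r}\le Cn^{1+2\kappa}y^{-r-1}.$$
Outside this event, let $a_j$ be the largest absolute centered sum of $f$ over the intervals of length $b^j$ in the subdivision. We have $a_0\le2$ and $a_j\le2bt_f+2ma_{j-1}$, so $a_j\le Cbt_f$. Since $\{1,\dots,n\}$ is a union of at most $(J+1)b$ such intervals, $|U_n(f)|\le Cb^2t_f\le Cn^\kappa t_f$. □

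The next lemma is a coupling of the type of Yurinskii (1977).

LEMMA 3.2. *Let* $\alpha_k\le Ck^{-r}$ *with* $r>3$. *For each* $\gamma>0$ *there is* $a_0>0$ *with the following property. Suppose that* $m\le n^{a_0}$ *and that, for* $j\le m$,
$$n_j\le n,\qquad n\Gamma(f_j,f_j)\le1,\qquad\|f_j\|_\infty\le n^{-1/(r+1)-\gamma}.$$
*Then an enlarged probability space carries a centered Gaussian vector* $(W_j)$, *with covariances* $(n_i\wedge n_j)\Gamma(f_i,f_j)$, *such that*
$$P\big(\max_j|U_{n_j}(f_j)-W_j|>n^{-a_0}\big)\le n^{-a_0}.$$

PROOF. Put $\zeta=(\gamma/2)\wedge(1/30)$, $k=n^\zeta$ and $a_0=\zeta/40$. Divide time into blocks of length $\lceil n/k\rceil$, separated by gaps of length $\lceil n/k^3\rceil$. Let the $j$-th element of $\xi_l$ be the centered sum of $f_j$ over the $l$-th block if that block lies in $[1,n_j]$, and 0 otherwise. Define $\xi_l^*$ in the same way from an independent Brownian motion with covariance matrix $(\Gamma(f_i,f_j))$.

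By (3.1), the omitted part of each coordinate has $L^2$ norm $O(k^{-1/2})$, and the covariances of $\xi_l$ and $\xi_l^*$ differ by $O(k^{-4})$. Integrating Lemma 3.1 for a single function gives
$$(E|U_n(f)|^3)^{1/3}\le Cn^{3\kappa}\{\sqrt{n\Gamma(f,f)}+n^{1/(r+1)}\|f\|_\infty\}.$$
Apply this to one block, with $\kappa$ small. It shows that the elements of $\xi_l$, like those of $\xi^*_l$, have third absolute moments $O(k^{-4/3})$.

Let the partial derivatives of $\Phi:R^m\to R$ of orders 1 to 3 be bounded by $B$. Replace $\xi_l$ by $\xi_l^*$ one at a time, expanding $\Phi$ to the second order about $\sum_{i<l}\xi_i+\sum_{i>l}\xi_i^*$. A derivative at this point involves only data before the gap that precedes block $l$. Its covariance with an element of $\xi_l$, or with a product of two elements, is thus at most $CBn^2(n/k^3)^{-3}\le CBk^{-4/3}$ in absolute value. Summing over $l$, we get
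$$\Big|E\Phi\big(\textstyle\sum\xi_l\big)-E\Phi\big(\sum\xi_l^*\big)\Big|\le CBm^3k^{-1/3}.$$

Put $\eta=n^{-2a_0}$, and let $A^\eta$ be the $\eta$-neighborhood of a closed set $A$ in the maximum norm. Take for $\Phi$ the indicator of $A^\eta$ convolved with a smooth product density on $[-\eta,\eta]^m$. Then $B\le C\eta^{-3}$, so
$$P\big(\textstyle\sum\xi_l\in A\big)\le P\big(\sum\xi_l^*\in A^{2\eta}\big)+Cn^{-4a_0}.$$
By Strassen (1965), the two sums can be coupled so that their distance exceeds $2\eta$ with probability at most $Cn^{-4a_0}$. By Chebyshev's inequality, some omitted part exceeds $\eta$ with probability at most $Cmk^{-1}\eta^{-2}\le Cn^{-4a_0}$. □

For the rest of this section, Assumptions 1–6 are in force. Put $\tau=h^{-p/2}$ and $q=h^{d+p}\log n$. Then $nh^d\asymp\tau^4$ and $nh^{d+p}\asymp\tau^2$. Since $r>3+2d/p$,
$$n^{1/(r+1)}\le\tau n^{-c},\qquad nq^{1-1/r}\le\tau^3n^{-c}.\tag{3.4}$$

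Fix $x\in S$. For $u\in R^{|\Lambda|}$ with $|u|_\infty\le2\log n$, define
$$\psi(v,t)=K_x(v)z_x(v)(\alpha-I\{t\le0\}),$$
$$F_u(v,t)=K_x(v)z_x(v)\big[I\{t\le r_x(v)+h^pz_x(v)'u\}-I\{t\le0\}\big].$$
Let $e$ be the first unit vector and put $f_u=e'F_u$. We have $E\psi=0$ and $|nEF_0|\le C\tau^2$. By Assumption 3,
$$nEF_u=nEF_0+h^pMu+D(u),\qquad D(0)=0,\qquad|D(u)-D(w)|\le C\tau(\log n)^{1/2}|u-w|.\tag{3.5}$$

Call a function *thin* if it is bounded by $C$ and vanishes outside a set of probability $Cq$. The elements of $F_u$ are thin. With $\ell=\lceil q^{-5/6}\rceil$, put
$$\langle f,\phi\rangle=\frac n\ell E\Big\{\sum_{i=1}^\ell f(Z_i)\sum_{i=1}^\ell\phi(Z_i)\Big\},\qquad\|f\|^2=\langle f,f\rangle.$$
These sums are not centered. Hence $\langle f,\phi\rangle\ge0$ for nonnegative $f$ and $\phi$, and $|f|\le\phi$ implies $\|f\|\le\|\phi\|$.

LEMMA 3.3. (i) *If* $f$ *is thin and* $|\phi|\le C$, *then* $n|\Gamma(f,\phi)|\le C\tau^3n^{-c}$.

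(ii) *If* $f$ *and* $\phi$ *are thin, then* $n\Gamma(f,\phi)=\langle f,\phi\rangle+O(\tau^2n^{-c})$.

(iii) $\|f_u\|^2\ge c(nEf_u)^2/\{\tau^2(1+|u|)\}$.

(iv) *If* $|f|\le CK_x$, *then* $n\Gamma(f,f)\le C\tau^4$. *The eigenvalues of the matrix* $n\Gamma(\psi,\psi)$ *lie between* $c\tau^4$ *and* $C\tau^4$.

PROOF. In (i), each covariance is $O(q)$, so (3.2) and (3.4) apply. In (ii), (3.1) and (3.2) bound the difference by $Cn(q^{1/3}/\ell+\ell q^2)\le Cnq^{7/6}$.

For (iii), the sum $\sum_{i\le\ell}f_u(Z_i)$ has mean $\ell Ef_u$ and is nonzero with probability at most $C\ell h^{d+p}(1+|u|)$. The claim follows from the Cauchy–Schwarz inequality.

In (iv), the covariances at nonzero lags are $O(h^{d+1})$. By (3.2) their sum is $O(h^{(d+1)(1-1/r)})$, which is $o(h^d)$ because $r>d+1$. Thus $\Gamma(f,f)=Ef^2+o(h^d)$, and $Ef^2\le Ch^d$. For a unit vector $w$, Assumption 5 and the Cauchy–Schwarz inequality give
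$$E(w'\psi)^2=\alpha(1-\alpha)E\{K_x^2(w'z_x)^2\}\ge ch^{-d}[E\{K_x(w'z_x)^2\}]^2\ge ch^d.\qquad\square$$

The remainder involves $U_n(f_u)$ at a random $u$, and $\|f_u\|$ may vary with $u$ by a power of $n$. The next two lemmas replace the random point by a point of a coarse grid.

Fix a small $a>0$ and put $\eta=n^{-a}$. Let $\mathcal G$ be the set of $u\in\eta\mathbb Z^{|\Lambda|}$ with $|u|_\infty\le\log n$. Write
$$\sigma_u=\|f_u\|+\tau,\qquad\phi_{u,\eta}=f_{u+|\Lambda|\eta e}-f_{u-|\Lambda|\eta e}.$$
The function $f_u$ is nondecreasing in the first element of $u$. If $|w-u|_\infty\le\eta$, every element of $F_w-F_u$ is bounded in absolute value by $\phi_{u,\eta}$. Call $u\in\mathcal G$ *regular* if $\|\phi_{u,\eta}\|\le\eta^{1/4}\sigma_u$.

LEMMA 3.4. *The cubes of side* $\eta$ *centered at the irregular points of* $\mathcal G$ *have total volume at most* $\eta^{1/3}$.

PROOF. Consider the irregular points on a line parallel to $e$. Classify them by $e'u/\eta$ modulo $2|\Lambda|$, and by the dyadic interval $[t,2t)$ that contains $\sigma_u$. Since $\tau\le\sigma_u\le Cn$, there are $O(\log n)$ classes.

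If $u^1<\dots<u^k$ form a class, then $f_{u^k}-f_{u^1}\ge\sum_{1<j<k}\phi_{u^j,\eta}$. The summands are nonnegative, so
$$16t^2\ge\|f_{u^k}-f_{u^1}\|^2\ge\sum_{1<j<k}\|\phi_{u^j,\eta}\|^2\ge(k-2)\eta^{1/2}t^2.$$
Each line therefore has $O(\eta^{-1/2}\log n)$ irregular points. The total volume is $O(\eta^{1/2}(\log n)^{|\Lambda|})$. □

Put $V=(h^pM)^{-1}\{U_n(\psi)-nEF_0\}$.

LEMMA 3.5. *If* $a$ *is sufficiently small, there is* $\kappa>0$ *such that the following holds with probability at least* $1-Cn^{-\kappa}$. *For every regular* $u$ *with* $|V-u|_\infty\le3\eta/4$,
$$|e'MR_n(x)+U_n(f_u)+e'D(u)|\le\sigma_u.$$

PROOF. Let $w$ run over the points of $n^{-1}\mathbb Z^{|\Lambda|}$ with $|w|_\infty\le\log n+2$, and let $u$ run over $\mathcal G$. Apply Lemma 3.1, with $y=n^{1/(r+1)+\kappa}$, to the elements of
$$F_w,\qquad\phi_{w,1/n},\qquad f_w-f_u,\qquad h^{-p}K_xz_x\{\alpha-G(\cdot,r_x(\cdot))\}.$$
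With the stated probability, all these functions satisfy
$$|U_n(f)|\le Cn^{3\kappa}\{\sqrt{n\Gamma(f,f)}+\tau n^{-c}\},$$
where $c$ does not depend on $\kappa$.

For $\phi=\phi_{w,1/n}$ we have $nE\phi\le C$, and (3.2) gives $n\Gamma(\phi,\phi)\le Cn^{1/r}\le Cn^{2/(r+1)}$. Moving $w$ by at most $1/n$ therefore changes each element of $U_n(F_w)$ by at most $|U_n(\phi)|+2nE\phi\le Cn^{3\kappa-c}\tau$.

Now take $\kappa$ small. Lemma 3.3 and (3.5) give
$$|U_n(F_w)+D(w)|\le\tau^{3/2}\quad\text{for all }|w|_\infty\le\log n+1,\tag{3.6}$$
$$|MT_n(x)-h^pMV|\le Cn^{3\kappa}=o(\tau).\tag{3.7}$$
For regular $u$ and all $w$ with $|w-u|_\infty\le0.9\eta$, they also give
$$|U_n(f_w)-U_n(f_u)|+|D(w)-D(u)|\le Cn^{3\kappa}(\eta^{1/4}\sigma_u+\tau n^{-c})=o(\sigma_u).\tag{3.8}$$

Write $\beta=\beta^x+h^pw$. The objective function divided by $2h^p$ is convex in $w$ and has the subgradient
$$\Delta(w)=\sum_{i=1}^n\{F_w(Z_i)-\psi(Z_i)\}=h^pM(w-V)+U_n(F_w)+D(w).$$
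By (3.6), $(w-V)'\Delta(w)>0$ on the sphere $|w-V|=C\tau^{-1/2}$ if $C$ is large. Every minimizer $\hat w$ lies inside this sphere, so $|\hat w-V|=o(\eta)$ for small $a$.

Zero is a subgradient at $\hat w$, and two subgradients differ only through observations with zero residual. Hence $\Delta(\hat w)=O(1)$ by Assumption 2. Together with (3.7), this gives
$$MR_n(x)=-U_n(F_{\hat w})-D(\hat w)+o(\tau).$$
The lemma follows from (3.8). □

A *site* is a pair $(n_j,x_j)$ with $x_j\in S$ and $n^{1-o(1)}\le n_j\le n$, uniformly in $j$. A subscript $j$ marks the quantities defined above for sample size $n_j$ and point $x_j$. For two sites, put
$$A_{ij}=\frac{(n_i\wedge n_j)|\Gamma(\psi_i,\psi_j)|}{\tau_i^2\tau_j^2},\qquad B_{ij}=\max_{u\in\mathcal G_i,\,w\in\mathcal G_j}\frac{(n_i\wedge n_j)|\Gamma(f_{i,u},f_{j,w})|}{\sigma_{i,u}\sigma_{j,w}}.$$

LEMMA 3.6. *There is* $a_1>0$ *with the following property. Let* $m=m_1m_2$ *sites be divided into* $m_1$ *groups of size* $m_2$, *where* $m_1\to\infty$ *and* $m_1\le m_2\le n^{a_1}$. *Suppose that*

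(a) $\max_{i\ne j}A_{ij}=o(1/m)$;

(b) *the sum of* $B_{ij}$ *over pairs from different groups is* $o(m_2^2)$.

*Then, with probability tending to* 1,
$$\max_jh_j^{-3p/2}|R_{n_j}(x_j)|\ge c(\log m_2)^{1/4}(\log m_1)^{1/2}.$$

PROOF. We choose $a$ small and then $a_1$ small. Statements about random quantities below hold with probability tending to 1.

Consider the elements of $\psi_j/\tau_j^2$ and the functions $f_{j,u}/\sigma_{j,u}$, $u\in\mathcal G_j$. There are at most $mn^{a|\Lambda|+o(1)}$ of them. By (3.4) and Lemma 3.3, they satisfy the conditions of Lemma 3.2 after division by a common factor $n^{o(1)}$. The value of $a_0$ does not depend on $a$ or $a_1$. We obtain jointly Gaussian $\Psi_j$ and $W_{j,u}$ within $n^{-a_0/2}$ of $U_{n_j}(\psi_j)/\tau_j^2$ and $U_{n_j}(f_{j,u})/\sigma_{j,u}$, respectively.

Put
$$V_j^*=(h_j^pM_j)^{-1}(\tau_j^2\Psi_j-n_jEF_{j,0}),$$
and let $u_j$ be the nearest point of $\mathcal G_j$. The vector $V_j^*$ is Gaussian with bounded mean, and its covariance matrix lies between $cI$ and $CI$. Hence $|u_j|\le C(\log m_2)^{1/2}$ for all $j$, and by Lemma 3.4 all $u_j$ are regular. Also $|V_j-V_j^*|=o(\eta_j)$. By Lemma 3.5, for all $j$,
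$$-\frac{e'M_jR_{n_j}(x_j)}{\sigma_{j,u_j}}=W_{j,u_j}+\frac{e'D_j(u_j)}{\sigma_{j,u_j}}+O(1).\tag{3.9}$$

Let $\zeta_j$ be $e'\Psi_j$ divided by its standard deviation. In each group, select the site with the largest $\zeta_j$. By (a), the correlation matrix of $(\zeta_j)$ differs from the identity by $o(1)$ in Frobenius norm. Its Kullback–Leibler divergence from the standard normal law therefore tends to 0, and so does the total variation distance.

For independent $\zeta_j$, the selections are independent and uniform, and all the group maxima exceed $(\log m_2)^{1/2}$ with probability tending to 1. It follows that every selected site has $\zeta_j\ge(\log m_2)^{1/2}$. By (b) and Markov's inequality, the sum of $B_{ij}$ over pairs of distinct selected sites is $o(1)$.

At a selected site, (3.5) gives
$$n_jEf_{j,u_j}=\tau_j^2\{e'\Psi_j+o(1)\}\ge c\tau_j^2(\log m_2)^{1/2}.$$
By Lemma 3.3(iii),
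$$\sigma_{j,u_j}\ge\|f_{j,u_j}\|\ge c\tau_j(\log m_2)^{1/4}.\tag{3.10}$$
In particular, by Lemma 3.3(ii), the variance of $W_{j,u}$ at $u=u_j$ is $1+o(1)$.

We now condition on $\Psi=(\Psi_j)$, which determines the selection and the $u_j$. By (a) and Lemma 3.3(iv), the covariance matrix of $\Psi$ is at least $cI$. By Lemma 3.3(i), each element of $\Psi$ has covariance $O(n^{-c})$ with each $W_{j,u}$. Thus $E(W_{j,u}\mid\Psi)$ has variance $O(mn^{-2c})=o(1)$, and conditioning changes the covariances of the $W_{j,u}$ by $o(1)$.

Given $\Psi$, the $m_1$ selected variables $W_{j,u_j}+e'D_j(u_j)/\sigma_{j,u_j}$ are therefore Gaussian, with variances $1+o(1)$ and covariances $o(1)$. By Anderson (1955), removing their means can only increase the probability that they all lie in a given symmetric interval. By Slepian (1962), the maximum of the standardized variables is stochastically at least that of $m_1$ standard normal variables with a common correlation $o(1)$. The latter maximum is $(2\log m_1)^{1/2}(1+o_P(1))$.

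Hence (3.9) exceeds $(\log m_1)^{1/2}$ in absolute value at some selected site. The lemma follows from (3.10), $|M_j|\le C\tau_j^4$ and $\tau_j^{-3}=h_j^{3p/2}$. □

PROOF OF THEOREM 2.1. Take $m_1=m_2=\lfloor(\log n)^{1/4}\rfloor$. For $j\le m$, put $x_j=x$ and $n_j=\lceil n(\log n)^{-2j}\rceil$. The Cauchy–Schwarz inequality for $\Gamma$ and Lemma 3.3 give
$$A_{ij}+B_{ij}\le C\Big(\frac{n_i\wedge n_j}{n_i\vee n_j}\Big)^{1/2}\le\frac C{\log n}\quad(n_i\ne n_j).\tag{3.11}$$
So (a) and (b) hold. Since $\min_jn_j\to\infty$, Lemma 3.6 shows that for every $N$, with probability 1, the ratio in the theorem exceeds $c$ for some $n\ge N$. □

## 4. Uniform lower bounds and their attainment

For $0\le s\le1$, put
$$\rho_n(s)=h^{3p/2}(\log n)^{1/4}\{(\log n)^s+\log\log n\}^{1/2}.$$
We consider the condition that, for some $C,c>0$ and all $k\ge2$,
$$\alpha_k\le Ck^{-p/d}\exp\{-c(\log k)^s\}.\tag{4.1}$$
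For $s=0$ it means $\alpha_k=O(k^{-p/d})$. For $s=1$ it means $\alpha_k=O(k^{-r})$ for some $r>p/d$, and $\rho_n(1)$ is the i.i.d. order.

THEOREM 4.1. *Suppose that Assumptions* 1–6 *hold and that* $S$ *has an interior point. Then the following hold for some* $c>0$.

(i) $\limsup_n\sup_{x\in S}|R_n(x)|/\rho_n(0)\ge c$ *a.s.*

(ii) *If* (4.1) *holds with* $0<s\le1$, *then* $P(\sup_{x\in S}|R_n(x)|\ge c\rho_n(s))\to1$.

(iii) *If Assumption* 7 *holds, then* $P(\sup_{x\in S}|R_n(x)|\ge c\rho_n(1))\to1$.

In (ii) and (iii), it follows that the inequality holds infinitely often with probability 1. For the upper bounds we use the kernels of Honda's uniform theorems.

ASSUMPTION 4′. $K$ satisfies Assumption 4, is Lipschitz continuous on the closed unit ball, and is not identically zero.

THEOREM 4.2. *Let* $p>d$ *and* $0\le s<1$. *Suppose that Assumption* 4′ *holds and that* $S\subset(0,1)^d$. *Then there is a stationary process, with* $(X_i,Y_i)$ *uniform on* $[0,1]^d\times[-\alpha,1-\alpha]$, *which satisfies Assumptions* 1–5 *and* (4.1), *and for which*
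$$\sup_{x\in S}|R_n(x)|=O(\rho_n(s))\quad a.s.$$

COROLLARY 4.1. *Suppose that Assumption* 4′ *holds and that* $S\subset(0,1)^d$ *has an interior point. Fix* $r>(d+1)\vee(3+2d/p)$, *and put*
$$\rho_n=\begin{cases}h^{3p/2}(\log n)^{3/4}&\text{if }r>p/d,\\ h^{3p/2}(\log n)^{1/4}(\log\log n)^{1/2}&\text{if }r\le p/d.\end{cases}$$
*Then* $\limsup_n\sup_{x\in S}|R_n(x)|/\rho_n$ *is almost surely positive for every process that satisfies Assumptions* 1–6 *with this* $r$. *It is almost surely finite for at least one such process.*

*Remark* 4.1. If $p/d>(d+1)\vee(3+2d/p)$, the process of Theorem 4.2 satisfies Assumption 6. Its remainder then has exact order $\rho_n(s)$, so every power of $\log n$ strictly between $1/4$ and $3/4$ occurs. If $p/d>3d+2+3d/p$, the process also satisfies all the hypotheses of Honda's Corollary 2.1 and Theorem 4.3, and those of his Theorem 4.2 for $\eta$ near $p$. This is the case for $d=1$ and $p\ge6$.

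PROOF OF THEOREM 4.1. We apply Lemma 3.6 with $m_2=\lfloor n^{a_2}\rfloor$, where $a_2\le a_1$ is small. Draw the $x_j$ independently and uniformly from a cube in $S$. It suffices to show that (a) and (b) hold for most draws, because we can then fix one such draw.

Since $E\psi_j=0$, the average of $|\mathrm{Cov}(\psi_i(Z_0),\psi_j(Z_k))|$ over $x_i$ and $x_j$ is at most $Ch_i^dh_j^d$. By (3.2) and $r>3$, the average of $A_{ij}$ is at most $h^{d/3}n^{o(1)}$. Markov's inequality gives (a) if $a_2$ is small. It remains to check (b).

(i) Take $m_1=\lfloor(\log n)^{1/4}\rfloor$, and give the $l$-th group the sample size $\lceil n(\log n)^{-2l}\rceil$. Then (b) follows from (3.11), and we conclude as for Theorem 2.1.

(ii) Take all $n_j=n$ and put $\delta=Ch^p\log n$. Let $\chi_x$ be the indicator of $\{|v-x|\le h,\ |t|\le\delta\}$, and put $\chi=\sup_{x\in S}\chi_x$. Since $|f_{j,u}|\le C\chi_{x_j}$, Lemma 3.3(ii) gives
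$$B_{ij}\le C\tau^{-2}\langle\chi_{x_i},\chi_{x_j}\rangle+Cn^{-c}.$$
The average of $\chi_x$ over $x$ is at most $Ch^d\chi$, and $E\chi\le C\delta$. For any $k_0\ge1$, the average of $B_{ij}$ is therefore at most
$$C\tau^{-2}h^{2d}\langle\chi,\chi\rangle+Cn^{-c}\le Ch^{d-p}\Big(\ell\delta^2+k_0\delta+\sum_{k>k_0}\alpha_k\Big)+Cn^{-c}.\tag{4.2}$$

The term with $\ell\delta^2$ is $O(n^{-c})$. Take $k_0=h^{-d}\exp\{-2b(\log n)^s\}$, with $0<b\le a_2$ small. Then $\sum_{k>k_0}\alpha_k\le Ck_0h^p$. This follows from (4.1) if $p>d$, and from $r>3$ if $p\le d$. So (4.2) is at most $C(\log n)\exp\{-2b(\log n)^s\}$. By Markov's inequality, (b) holds with $m_1=\lfloor\exp\{b(\log n)^s/2\}\rfloor$.

(iii) Take all $n_j=n$ and $m_1=m_2$. For most draws, the $x_j$ are more than $2h$ apart. Put $\bar f_{j,u}(v)=E\{f_{j,u}(Z_1)\mid X_1=v\}$. This function is bounded by $Ch^p(\log n)K_{x_j}$, so $n\Gamma(\bar f_{j,u},\bar f_{j,u})\le C(\log n)^2$ by Lemma 3.3(iv).

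Under Assumption 7, the variables $(f_{j,u}-\bar f_{j,u})(Z_k)$ are martingale differences for a common filtration. For different $j$ these functions have disjoint supports, so $\Gamma$ vanishes between them. The Cauchy–Schwarz inequality gives $B_{ij}\le C\tau^{-1}\log n$, and (b) follows for small $a_2$. □

We now construct the process of Theorem 4.2. Note that $p\ge2$. For $j\ge1$, put $i_j=\lfloor j^s\rfloor$ and $L_j=2^{d(j-i_j)}$. Put $i_0=0$ and $L_0=1$. Both sequences are nondecreasing.

*Blocks.* Independently for all integers $t$ and all $j\ge1$, propose the time interval $[t,t+L_j)$ at level $j$ with probability $2^{-jp}/L_j$. Reject a proposal if it meets another proposal of the same or a higher level. The remaining proposals are disjoint, and we call them blocks. Each uncovered time is a block of level 0.

A proposal of level $j$ is rejected with probability at most $\sum_{l\ge j}2\cdot2^{-lp}\le\frac83\,2^{-jp}\le\frac23$. So the probability $\pi_j$ that a given time has level $j$ satisfies
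$$2^{-jp}\big(1-\tfrac83\,2^{-jp}\big)\le\pi_j\le2^{-jp}\quad(j\ge1),\qquad\pi_0\ge\tfrac23.\tag{4.3}$$

*Cells.* Put $\bar\pi_j=\sum_{l\ge j}\pi_l$ and
$$I_j=(-\alpha\bar\pi_j,\,-\alpha\bar\pi_{j+1}]\cup((1-\alpha)\bar\pi_{j+1},\,(1-\alpha)\bar\pi_j].$$
This set has length $\pi_j$, and a fraction α of it is negative. Partition it into intervals of length at most $2^{-(p+1)j}$. A cell of level $j$ is the product of a dyadic cube of side $4^{-j}$ in $[0,1)^d$ and one of these intervals.

*Observations.* Treat the blocks independently. For a block of level $j$, proceed as follows.

1. Draw $(X^*,\epsilon^*)$ uniformly from $[0,1)^d\times I_j$.
2. Take the $L_j$ points of $X^*+2^{-j}\mathbb Z^d$ that lie in the dyadic cube of side $2^{-i_j}$ containing $X^*$. Pair each with $\epsilon^*$. We call these pairs the ideal points.
3. Assign the ideal points to the times of the block in uniformly random order.
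4. Draw each $(X_i,Y_i)$ independently and uniformly from the cell containing its ideal point.

The process is stationary. Let $\mathcal B$ be the σ-field generated by the proposals. Given $\mathcal B$, an observation of level $j$ is uniform on $[0,1)^d\times I_j$. The marginal law is therefore as stated, with $\theta=0$, $Y_i=\epsilon_i$ and $g=1$.

LEMMA 4.1. *The process satisfies Assumptions* 1–5 *and* (4.1).

PROOF. Any finite set of observations has a joint density, which gives Assumption 2. Of the other conditions in Assumptions 1–5, only the bound for pairs involves more than the marginal law.

Given $\mathcal B$, observations in different blocks are independent. Covariates in the same block of level $j$ are at least $2^{-j-1}$ apart. They can share a ball of radius $h$ only if $2^{-j}\le4h$, and these levels have total probability $O(h^p)$. Hence
$$E\{K_x(X_i)K_x(X_l)\}\le C(h^{2d}+h^{d+p})\le Ch^{2d}\quad(i\ne l).$$

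To bound $\alpha_k$, modify the construction by discarding at the outset all proposals longer than $k/5$ that meet $[0,k]$. In the modified process, the observations up to time 0 use only proposals inside $(-\infty,2k/5)$. Those from time $k$ on use only proposals inside $(3k/5,\infty)$. The two sets of observations are thus independent. So $\alpha_k$ is at most three times the probability that something is discarded:
$$\alpha_k\le3\sum_{j:L_j>k/5}(k+L_j)2^{-jp}/L_j\le C2^{-j_*p}.$$
Here $j_*$ is the least $j$ with $L_j>k/5$. Since $2^{-j_*p}=L_{j_*}^{-p/d}2^{-pi_{j_*}}$ and $j_*\ge c\log k$ for large $k$, (4.1) follows. □

Let $N$ be a large power of 2. We treat all $n\in[N,2N]$ together, and from now on $h=h_N$ and $\tau=h^{-p/2}$. For a large constant $B$, put
$$\delta=Bh^p(\log N)^{1/2},\qquad\sigma^2=Nh^d\delta\asymp\tau^2(\log N)^{1/2}.$$
Let $j_0$ be the least $j$ for which $I_j$ meets $[-|\Lambda|\delta,|\Lambda|\delta]$, and put $\mu=2^{-j_0}$. Then $\mu\asymp\delta^{1/p}\asymp h(\log N)^{1/(2p)}$.

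Choose $j_1$ with $2^{j_1(p+d)}\asymp N^{1+\kappa}$. A block of level $j$ has $O(\nu_j)$ covariates in a ball of radius $Ch$, where $\nu_j=(1+2^jh)^d$. Since $p>d$, we can take $\kappa>0$ so small that
$$\nu:=\nu_{j_1}\le Ch^{-dp/(p+d)}N^\kappa\le\tau N^{-c}.$$

Call $f(v,t)$ *local* if $|f|\le C$ and $f$ vanishes for $v$ outside two balls of radius $Ch$. Call it *narrow* if it also vanishes for $t\in I_j$, $j<j_0$. Put
$$\tilde U_n(f)=\sum_{i\le n}\big[f(Z_i)-E\{f(Z_i)\mid\mathcal B\}\big].$$

We use Bernstein's maximal inequality in the following form. For independent centered variables bounded by $b$, with total variance at most $v$, the largest absolute partial sum exceeds $\sqrt{2vy}+by$ with probability at most $2e^{-y}$.

LEMMA 4.2. *The following hold outside an event in* $\mathcal B$ *of probability* $O((\log N)^{-2})$.

(i) *For narrow* $f$ *and* $n\le2N$, $|U_n(f)-\tilde U_n(f)|\le C\sigma(\log\log N)^{1/2}$.

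(ii) *For local* $f$, $y\ge1$ *and* $A=\tau^2$,
$$P\big(\max_{n\le2N}|\tilde U_n(f)|>C(A\sqrt y+\tau N^{-c}y)\mid\mathcal B\big)\le2e^{-y}.\tag{4.4}$$
*Here* $C$ *does not depend on* $B$.

(iii) *Let* $f$ *and* $\phi\ge0$ *be narrow, with* $E\phi\le Ch^d\delta\eta$ *for some* $0<\eta\le1$. *Suppose that* $|\sum f(Z_i)|\le\sum\phi(Z_i)$ *over every block of level at most* $j_1$. *Then* (4.4) *holds with* $A=\sigma\eta^{(1-d/p)/2}$.

PROOF. A proposal of level above $j_1$ meets $[1,2N]$ with probability at most
$$\sum_{j>j_1}(2N/L_j+1)2^{-jp}\le N^{-\kappa+o(1)},$$
where we used $s<1$. We exclude this event.

Let $k_j(n)$ be the number of proposals of level $j$ that start in $[1,n]$, and put $y_j=2\log\log N+|j-j_0|$. By Bernstein's inequality, except with probability $O((\log N)^{-2})$,
$$\max_{n\le2N}|L_jk_j(n)-n2^{-jp}|\le C\big(\sqrt{N2^{-jp}L_jy_j}+L_jy_j\big)\quad(1\le j\le j_1).\tag{4.5}$$
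The rejected proposals of level at least $j_0$ that start in $[1,2N]$ have expected total length $O(N\delta^2)=O(h^{-d}\log N)$. So we may also assume that their total length is at most $\tau h^{-d}$.

Let $t_j(n)$ be the number of times of level $j$ in $[1,n]$. It differs from $L_jk_j(n)$ by at most $2L_j$ plus the rejected length at that level. For $j_0\le j\le j_1$ we have
$$h^dL_j\le\nu\wedge2^{d(j-j_0)},\qquad2^{-jp}\le C\delta2^{-p(j-j_0)}.$$
Also $h^dN\bar\pi_{j_1+1}\le C\nu$. Thus (4.3) and (4.5) give
$$h^d\sum_{j\ge j_0}|t_j(n)-n\pi_j|\le C\sigma\sum_{j\ge j_0}2^{-(p-d)(j-j_0)/2}\sqrt{y_j}+C\tau\le C\sigma(\log\log N)^{1/2}.$$
The conditional mean of a narrow function is $O(h^d)$ at every level, and is zero below level $j_0$. This proves (i).

For (ii), take $\phi=|f|$. In both (ii) and (iii), the block sums of $f$ are conditionally independent and $O(\nu)$. The two blocks cut by the ends of $[1,n]$ contribute $O(\nu)$. The square of a block sum of level $j$ is at most $C\nu_j\sum\phi(Z_i)$. By (4.5), $t_j(2N)\le C(N\pi_j+L_j\log N)$. The total conditional variance is therefore at most
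$$CN\sum_j\nu_jE\{\phi(Z_1);\epsilon_1\in I_j\}+C\nu^2(\log N)^2.$$
In (ii), the first term is at most $CNh^d\sum_j2^{j(d-p)}\le C\tau^4$. In (iii), it is at most
$$C\sigma^2\sum_{l\ge0}2^{ld}(\eta\wedge2^{-lp})\le C\sigma^2\eta^{1-d/p}.$$
Bernstein's inequality completes the proof. □

Let $\omega=(x,\tilde h,b)$, where $x\in[0,1]^d$, $h_{2N}\le\tilde h\le h$ and $|b|\le\delta$. With $K_x$ and $z_x$ formed at bandwidth $\tilde h$, put
$$F^\omega(v,t)=K_x(v)z_x(v)\big[I\{t\le z_x(v)'b\}-I\{t\le0\}\big].$$
Its elements are narrow. Put $Q=(\log N)^s+\log\log N$.

LEMMA 4.3. *With probability* $1-O((\log N)^{-2})$, *we have* $|U_n(F^\omega)|\le C\sigma\sqrt Q$ *for all* $n\le2N$ *and all* $\omega$ *with* $x\in S$.

PROOF. Let $f^\omega$ be one element of $F^\omega$. By Lemma 4.2(i), we may pass freely between $U_n$ and $\tilde U_n$. We measure the three components of $\omega$ in the units $h$, $h$ and $\delta$.

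*Discretization.* Suppose $\omega$ moves by at most $\eta\le1$. For $v$ outside a shell of volume $O(h^d\eta)$, Assumption 4′ shows that $K_xz_x$ changes by $O(\eta)$. On the support, $z_x'b$ changes by $O(\delta\eta)$. So the supremum $\phi$ of $|f^{\tilde\omega}-f^\omega|$ over such moves is narrow, and
$$E\phi\le Ch^d\delta\eta,\qquad|U_n(f^{\tilde\omega})-U_n(f^\omega)|\le|U_n(\phi)|+2nE\phi.\tag{4.6}$$
Apply Lemma 4.2(iii) to these functions $\phi$ at the points of a $1/N$-net, with $\eta=2/N$ and $y=C\log N$. With the required probability, any two parameters within $1/N$ of each other give values of $U_n$ that differ by $O(\sigma\sqrt Q)$.

*Translation.* Put $\Delta=2^{-i_{j_1}}$. Then $\log(1/\Delta)\le C(\log N)^s$ and $h\ll\mu\ll\Delta$. For $x\in S$, define $x^\circ$ coordinate by coordinate. A coordinate within $\mu$ of $\Delta\mathbb Z$ is left unchanged. Any other coordinate lies in some interval $(k\Delta,(k+1)\Delta)$, and is shifted by a multiple of $\mu$ into $[k\Delta+\mu,k\Delta+2\mu)$. Put $\omega^\circ=(x^\circ,\tilde h,b)$.

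Translation by $x^\circ-x$ keeps every point of the ball $|v-x|\le h$ in its dyadic cube of side $\Delta$. It also preserves the lattice $2^{-j}\mathbb Z^d$ for $j\ge j_0$. For a block of level $j_0\le j\le j_1$, it therefore maps the ideal points over this ball bijectively onto those over the ball around $x^\circ$. All ideal points of a block have the same error. Consequently, *the sum of* $f^\omega-f^{\omega^\circ}$ *over the ideal points of the block is zero*. Below level $j_0$, both functions vanish.

Let $\phi(v,t)$ be the sum of the oscillations of $f^\omega$ and $f^{\omega^\circ}$ over the cell containing $(v,t)$. The actual block sums of $f^\omega-f^{\omega^\circ}$ are then dominated by those of $\phi$. A cell of level at least $j_0$ has sides at most $\mu^2\le h^{3/2}$ in $v$ and $\mu^{p+1}\le\delta h^{1/2}$ in $t$. As in (4.6), $E\phi\le Ch^d\delta h^{1/2}$.

Apply Lemma 4.2(iii) with $\eta=h^{1/2}$ and $y=C\log N$. With the required probability, $\tilde U_n(f^\omega-f^{\omega^\circ})=o(\tau)$ on a $1/N$-net of the parameters with $x\in S$.

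*Chaining.* It remains to treat the parameters for which each coordinate of $x$ is within $2\mu$ of $\Delta\mathbb Z$. This set has $2^{-l}$-nets of size at most
$$\{C\mu/(h\Delta)\}^d\,2^{Cl}\le e^{C(Q+l)}.$$
For $1\le l\le\log_2N$, link each point of the $l$-th net to a nearest point of the preceding net. Apply Lemma 4.2(iii) to the corresponding differences, with $\eta=2^{1-l}$ and $y=C(Q+l)$. Apply it also to the functions of the 0-th net, with $\eta=1$ and $y=CQ$.

For large $C$, the exceptional probabilities add up to $O(e^{-2Q})=O((\log N)^{-2})$. On the finest net we obtain
$$|\tilde U_n(f^\omega)|\le C\sigma\sum_{l\ge0}2^{-l(1-d/p)/2}\sqrt{Q+l}+C\tau N^{-c}(\log N)^2\le C\sigma\sqrt Q.$$
The three steps together prove the lemma. □

PROOF OF THEOREM 4.2. Let $N\le n\le2N$, and form $\psi$ and $M$ at sample size $n$. Here $\beta^x=0$, $r_x=0$ and $T_n(x)=M^{-1}U_n(\psi)$. Since a fraction α of each $I_j$ is negative, $U_n(\psi)=\tilde U_n(\psi)$.

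When $(x,h_n)$ moves by $h/N$, the change in $\psi$ is bounded by a local function of $v$ alone, with mean $O(h^d/N)$. For such a function too, $U_n=\tilde U_n$. Apply Lemma 4.2(ii) on a net, with $y=C\log N$, and bracket as in (4.6). With probability $1-O((\log N)^{-2})$,
$$\max_{N\le n\le2N}\ \sup_{x\in S}|U_n(\psi)|\le C_1\tau^2(\log N)^{1/2},$$
where $C_1$ does not depend on $B$.

For $|b|\le\delta$, half the objective function has the subgradient
$$Mb-U_n(\psi)+U_n(F^{(x,h_n,b)}).$$
On the sphere $|b|=\delta$ we have $b'Mb\ge cB\delta\tau^2(\log N)^{1/2}$. By Lemma 4.3, the subgradient points outward on this sphere if $B$ is large. Hence $|\hat\beta^x|\le\delta$ for all $x\in S$.

By Assumption 2, the subgradient at $\hat\beta^x$ is $O(1)$. Thus
$$MR_n(x)=-U_n(F^{(x,h_n,\hat\beta^x)})+O(1),$$
and so
$$\sup_{x\in S}|R_n(x)|\le C\tau^{-4}\sigma\sqrt Q\le C\rho_n(s).$$
The exceptional probabilities are summable over $N=2^k$, and the Borel–Cantelli lemma completes the proof. □

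PROOF OF COROLLARY 4.1. The lower bounds are Theorem 4.1(i), and Theorem 4.1(ii) with $s=1$. For $r\le p/d$, the order is attained by Theorem 4.2 with $s=0$. For $r>p/d$, it is attained by i.i.d. observations with the same uniform law, by Theorem 4.1 of Honda (2000) and the following remark. □

*Remark* 4.2. Honda's uniform theorems use the sample matrix $\hat M=\sum_{i\le n}K_x(X_i)z_x(X_i)z_x(X_i)'g(X_i,0)$ in place of $M$. Our results hold for that version too. For every $\kappa>0$, Lemmas 3.1 and 3.3(iv) give $\hat M-M=O(\tau^2n^\kappa)$ at all the sites, with probability tending to 1 if $a_1$ is small. The same bound holds almost surely and uniformly on $S$ for our example, by Lemma 4.2(ii) on a net, and for i.i.d. data, by Bernstein's inequality. In each case $T_n(x)=O(h^p\log n)$. The linear term therefore changes by $O(h^{2p}n^\kappa\log n)$, which is $o(h^{3p/2})$ for small $\kappa$.
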